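# Bounded dependence between perpendicular indices forces a normal component

Claude

*Autonomous unpublished manuscript*

**Abstract**

To search globally for the index of a partially linear single-index model, Xia and Härdle [J. Multivariate Anal. 97 (2006) 1162–1184] assume that the joint density of any two perpendicular projections of the covariate vector is at most $c$ times the product of their marginal densities. For $c=1$ this is Maxwell's characterization of the normal law. We ask what the assumption says about the design when $c$ is an arbitrary constant.

In any dimension $p\ge2$, every projection of such a design is shown to contain a normal mixture component of weight $1/c$. The variance of this component is the same in all directions and determines the tails on the logarithmic scale. The weight is optimal for every $c$ and $p$. No moments, smoothness or symmetry are assumed. The result follows from a general theorem on mixtures of conditional laws, which needs only an open set of directions. Consequences for identification and for time series designs are given.

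*AMS subject classification:* 62H05; 62E10; 62G08

*Keywords:* Characterization; Conditional distribution; Identification; Maxwell's theorem; Single-index model

## 1. Introduction

Regularity conditions in semi-parametric regression are often imposed uniformly over candidate directions, and it is seldom asked which designs meet them. An instance with a rigid answer arises in the partially linear single-index model

$$
y=\beta_0^TZ+g(\theta_0^TX)+\varepsilon, \tag{1.1}
$$

where $X\in\mathbb R^p$, $p\ge2$, $|\theta_0|=1$, $E(\varepsilon|X,Z)=0$ and $g$ is unknown. Xia and Härdle [13] fit (1.1) by minimum average variance estimation (MAVE). To allow a search over the whole sphere, their condition (C3) requires a constant $c$ such that

$$
f_{\theta,\vartheta}(u,v)\le c\,f_\theta(u)f_\vartheta(v) \tag{1.2}
$$

for all perpendicular unit vectors $\theta,\vartheta$. Here $f_{\theta,\vartheta}$ is the density of $(\theta^TX,\vartheta^TX)$ and $f_\theta$ is that of $\theta^TX$. Which designs satisfy (1.2)?

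One reason to ask is the case $c=1$. Perpendicular projections are then independent, and $X$ is spherical normal by the theorem of Maxwell [10] and Kac [6]. A large $c$, however, allows strong dependence and many modes, and it is not evident that any normality survives.

A second reason is that no bounded design satisfies (1.2). Let $x_0$ be a point of the support with maximal norm $R$, and take $\theta=x_0/R$. The event $\{\theta^TX>R-\delta\}$ has positive probability and implies $|\vartheta^TX|\le(2R\delta)^{1/2}$. Hence
$$1\le cP\{|\vartheta^TX|\le(2R\delta)^{1/2}\},$$
which fails for small $\delta$. Condition (C2) of [13] requires bounded support, so (C2) and (C3) cannot hold together as stated. This concerns the hypotheses of [13] and does not refute its conclusions about MAVE.

Earlier work bears on the question in three ways. (1) Stability theorems for the Kac–Bernstein characterization bound the distance to a normal law when the dependence is small; see Lukacs [8], Bryc [3] and, for vectors, Mahvari and Kramer [9]. They involve only two pairs of axes, but say nothing about large $c$ and do not give a mixture component. (2) Rotation arguments in the manner of Fernique [4] give upper bounds on tails; see also [3]. (3) Berman [2] showed that one coordinate of a spherical vector is asymptotically normal given that the other is large, provided the radius is in the Gumbel domain of attraction. Extensions such as [1,5] assume a regular polar representation. These limit theorems are the closest in mechanism to ours. We need no such regularity, and obtain the normal law from mixtures of conditional laws.

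In this paper we prove that (1.2) forces each $f_\vartheta$ to be at least $1/c$ times a normal density. Thus Maxwell's theorem has a sharp extension to every finite $c$.

## 2. Slice laws and main results

Let $S$ be the unit sphere, $\Pi_\theta=I-\theta\theta^T$, and $\phi_\sigma$ the $N(0,\sigma^2)$ density. The search area $B$ is either $S$ or a closed cap of angular radius in $(0,\pi/2)$. Its interior in $S$ is $B^\circ$. Put

$$
\lambda=\sup\Big\{s\ge0:\int_BE\exp\{s(\theta^TX)_+^2/2\}\,d\theta<\infty\Big\},\qquad \sigma=\lambda^{-1/2}\in[0,\infty]. \tag{2.1}
$$

Inequalities between densities hold almost everywhere.

**Theorem 1.** *Suppose (A1) in Section 6 holds, that is, (1.2) holds with one constant $c$ for all $\theta\in B$ and all unit $\vartheta\perp\theta$. Then $0<\sigma<\infty$, and for each $\theta\in B^\circ$ there is a vector $a\perp\theta$ such that*

$$
f_\vartheta(v)\ge c^{-1}\phi_\sigma(v-\vartheta^Ta)\qquad\text{for all unit }\vartheta\perp\theta. \tag{2.2}
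$$

*If $B=S$, every projection therefore has such a component, and*

$$
\lim_{t\to\infty}t^{-2}\log P(\vartheta^TX>t)=-\frac1{2\sigma^2}\qquad\text{for all }\vartheta\in S. \tag{2.3}
$$

For $c=1$ and $B=S$, (2.2) is an equality and gives Maxwell's theorem. Section 3 shows that $c^{-1}$ cannot be increased, that one centre cannot serve all directions, and that finitely many directions do not suffice.

Theorem 1 comes from a statement that involves no densities. For a Borel set $A$ with $P(\theta^TX\in A)>0$, let $P_{\theta,A}$ be the law of $\Pi_\theta X$ given $\theta^TX\in A$. We call it a *slice law*, and write $P_\theta=P_{\theta,\mathbb R}$. For $O\subset S$, let $\mathcal C(O)$ be the weak closure, among probability laws on $\mathbb R^p$, of the finite mixtures of slice laws with directions in $O$. Let $\mathcal C_\theta$ be the intersection of $\mathcal C(O)$ over all neighbourhoods $O$ of $\theta$.

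**Theorem 2.** *Suppose (A2) in Section 6 holds, that is, the slice laws with directions in $B$ give some fixed ball a mass bounded away from zero. Then $\sigma<\infty$, and for each $\theta\in B^\circ$ there is a vector $a\perp\theta$ such that*
$$\gamma_\theta:=N(a,\sigma^2\Pi_\theta)\in\mathcal C_\theta .$$
*If $\sigma=0$, this law is a point mass.*

The idea is that $(\theta^TX)^2+|\Pi_\theta X|^2$ stays constant as $\theta$ turns. The weight $\exp\{\lambda(\theta^TX)^2/2\}$ merely mixes slices, yet for fixed $X$ it is proportional to $\exp(-\lambda|\Pi_\theta X|^2/2)$. Working at the edge of integrability, as in Patterson's construction of boundary measures [11], sends the mass far from the origin. Integration by parts in $\theta$ then gives Stein's equation for the normal law [12].

Every closed convex constraint on the slices is therefore inherited by a normal law.

**Corollary 1.** *Suppose (A2) holds. Let $\mathcal R$ be a weakly closed convex set of pairs of probability laws that contains $(P_{\theta,A},P_\theta)$ for all $\theta\in B$ and all $A$. Then $(\gamma_\theta,P_\theta)\in\mathcal R$ for all $\theta\in B^\circ$. In particular, for any jointly convex and weakly lower semicontinuous divergence $\mathcal D$,*

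$$
\mathcal D(\gamma_\theta,P_\theta)\le\sup_{\theta'\in B,\,A}\mathcal D(P_{\theta',A},P_{\theta'}). \tag{2.4}
$$

This covers the total variation distance, the Kullback–Leibler divergence and the Wasserstein distance $W_1$. Condition (A2) is automatic if the supremum is below 1 in the first case, or finite in the other two.

When (1.2) is made two-sided, the designs can be described completely.

**Corollary 2.** *Suppose all the densities $f_{\theta,\vartheta}$ exist. The following are equivalent.*

*(i) There are $0<c_1\le c<\infty$ with $c_1f_\theta(u)f_\vartheta(v)\le f_{\theta,\vartheta}(u,v)\le cf_\theta(u)f_\vartheta(v)$ for all perpendicular unit $\theta,\vartheta$.*

*(ii) There are $m\in\mathbb R^p$, $s>0$ and $C<\infty$ such that, for all such pairs,*
$$C^{-1}\le\frac{f_{\theta,\vartheta}(u,v)}{\phi_s(u-\theta^Tm)\,\phi_s(v-\vartheta^Tm)}\le C.$$

## 3. Examples

We first examine the constants, and then the form of the statement.

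**Example 3.1.** An equal mixture of $k$ laws $N(m_i,I)$ satisfies (1.2) with $c=k$. It also has $P_{\theta,A}\le kP_\theta$, so the right side of (2.4) is at most $1-1/k$ in total variation. Fix $\vartheta\perp\theta$ and let the gaps between the $\vartheta^Tm_i$ tend to infinity. A normal law of bounded variance then overlaps at most one component, and one of diverging variance overlaps none. Thus (2.4) is attained in the limit.

**Example 3.2.** The weight $1/c$ is optimal for every $c>1$ and $p\ge2$, even among spherical log-concave designs and with a free choice of the normal law.

Let $X$ have density proportional to $\exp\{-\Phi(|x|^2)\}$, where $\Phi$ is convex, $\Phi(0)=0$ and $1\le2\Phi'\le\rho^2$ for some $\rho>1$. Put $J_0=1$ and
$$J_k(s)=\int_{\mathbb R^k}\exp\{\Phi(s)-\Phi(s+|z|^2)\}\,dz .$$
Each $J_k$ is nonincreasing, and $\rho^{-1}\sqrt{2\pi}\,J_k\le J_{k+1}\le\sqrt{2\pi}\,J_k$. The quantity $\Delta=\Phi(u^2+v^2)-\Phi(u^2)-\Phi(v^2)$ is nonnegative and nondecreasing in $u^2$ and $v^2$. Therefore

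$$
\frac{f_{\theta,\vartheta}(u,v)}{f_\theta(u)f_\vartheta(v)}
=\frac{J_p(0)J_{p-2}(u^2+v^2)e^{-\Delta}}{J_{p-1}(u^2)J_{p-1}(v^2)}
\le\rho e^{-\Delta}\frac{(2\pi)^{(p-1)/2}}{J_{p-1}(v^2)}\le\rho^pe^{-\Delta}.
$$

All these designs satisfy (1.2). Since $\Phi'$ may approach its limit arbitrarily slowly, there is no general rate in (2.3).

Now take $\Phi(s)=s/2+(\rho^2-1)(s-T)_+/2$ and let $T\to\infty$. By symmetry assume $v^2\le u^2$. If $v^2\le2T/3$, then $J_{p-1}(v^2)\to(2\pi)^{(p-1)/2}$ uniformly. Otherwise $\Delta\ge(\rho^2-1)T/6$. Hence (1.2) holds with constant $\rho+o(1)$.

The tails force any normal component of $f_\vartheta$ to have standard deviation at most $1/\rho$, while $\sup f_\vartheta\le(2\pi)^{-1/2}+o(1)$. Its weight is thus at most $1/\rho+o(1)$. Taking $\rho$ just below $c$ proves the claim.

**Example 3.3.** One vector $a$ serves a whole hyperplane of directions in (2.2), but it need not serve the whole sphere. Let $\Gamma\subset\mathbb R^2$ be a Reuleaux triangle of width 1, and let $d(x)$ be the distance from $x$ to $L\Gamma$. Let $X$ have density $e^{-d(x)^2/2}/I_L$, and let $c_L$ be the least constant in (1.2). Here $\sigma=1$.

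Use $\theta,\vartheta$ as axes. For $x=(u,v)$, let $x'=(u',v')$ be the nearest point of the square that circumscribes $L\Gamma$ with sides parallel to the axes. Then $d(x)^2\ge|x-x'|^2+d(x')^2$. Write $I_Lf_\theta(u)=e^{-(u-u')^2/2}H_\theta(u)$, and define $H_\vartheta$ likewise. Then

$$
\frac{f_{\theta,\vartheta}(u,v)}{f_\theta(u)f_\vartheta(v)}\le\frac{I_L}{e^{d(x')^2/2}H_\theta(u)H_\vartheta(v)}. \tag{3.1}
$$

We have $H_\theta\ge\sqrt{2\pi}$, because $L\Gamma$ contains a point with first coordinate $u'$. Also $H_\theta(u)$ is at least the length of the chord of $L\Gamma$ at $u$. The same holds for $H_\vartheta$.

Consider any sequence $L\to\infty$ along which the axes converge and $x'/L\to z$. If $z\notin\Gamma$, the denominator in (3.1) grows faster than $L$. It does so also if both axis-parallel lines through $z$ meet the interior of $\Gamma$. In the remaining case one line supports $\Gamma$ at $z$, and by constant width the other cuts a chord of length 1 through the interior. The denominator is then at least $\{1-o(1)\}\sqrt{2\pi}L$. By compactness,
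$$c_L\le\{1+o(1)\}I_L/(\sqrt{2\pi}L).$$

Suppose that, for a sequence $L\to\infty$, (2.2) held with $c=c_L$ and one centre $a_L$ for all $\vartheta$. Taking $v=\vartheta^Ta_L$ shows that $e^{-d^2/2}$ has integral at least $\{1-o(1)\}L$ along every line $\ell$ through $a_L$. This integral equals
$$\int_0^\infty\operatorname{length}(\ell\cap\{d\le t\})\,te^{-t^2/2}\,dt .$$
Hence $a_L/L$ is bounded and, by the reverse Fatou lemma, every line through a limit point cuts a chord of $\Gamma$ of length 1. Every such chord ends at a vertex, so the limit point is a vertex. A support line at that vertex gives a contradiction.

**Example 3.4.** Given finitely many perpendicular pairs in the plane, let $X$ be uniform on the intersection of the strips $|\theta^Tx|\le1$ over all directions that occur. In each of these directions, $f_\theta$ is concave on $[-1,1]$ and positive at both ends. Thus (1.2) holds for the given pairs, although $X$ is bounded. Two distinct pairs of axes already force normality when $c=1$, but no finite family of pairs yields Theorem 1 for all $c$.

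## 4. Consequences for the model

We now return to (1.1).

### 4.1. Global identification

Identification of an index is commonly proved for convex supports; see [7]. Some condition is needed. If $X$ is supported on $[0,1]^2\cup[2,3]^2$ and $g$ is a smooth step that rises on $[1,2]$, then $g(X_1)=g(X_2)$ almost surely. Theorem 1 excludes gaps in the range of the index, even when (1.2) is assumed only near $\theta_0$.

**Corollary 3.** *Suppose (A1) holds with $\theta_0\in B^\circ$, $g$ is continuously differentiable and nonconstant, and $E\operatorname{Var}(Z|X)$ is finite and positive definite. If*
$$\beta^TZ+h(\theta^TX)=\beta_0^TZ+g(\theta_0^TX)\quad\text{a.s.}$$
*for some $\beta$, $\theta\in S$ and measurable $h$, then $\beta=\beta_0$ and $\theta=\pm\theta_0$.*

### 4.2. Lagged covariates

In the time series examples of [13], $X$ consists of lagged values. For a single mixing series, the constant $c$ cannot stay bounded as lags are added, except in one case.

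**Proposition 1.** *Let $(x_t)$ be a real, strictly stationary and strongly mixing series. If $(x_1,\ldots,x_p)^T$ satisfies (1.2) for all perpendicular pairs and all $p\ge2$, with the same $c$, then the $x_t$ are independent and normal.*

## 5. Conclusion

When it holds for all perpendicular pairs, condition (1.2) has the following consequences: (1) each projection has a normal component of the optimal weight $1/c$; (2) all projections have the same normal tail exponent; and (3) the parameters of (1.1) are identified under the conditions of Corollary 3. Theorem 2 explains the first property and extends it to other measures of dependence.

The results have limitations. They use a bound over all slices, including rare ones, and do not apply to average measures such as mutual information. For the one-sided inequality they give necessary conditions only. They also concern projections: the law $N(0,I)$ conditioned on $|x|>1$ satisfies (1.2) and has no normal component itself.

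We do not know whether one centre can serve all directions if $1/c$ is replaced by a smaller weight depending only on $c$.

## 6. Assumptions and proofs

The assumptions on the random vector $X\in\mathbb R^p$, $p\ge2$, are as follows.

(A1) There is $c<\infty$ such that, for all $\theta\in B$ and unit $\vartheta\perp\theta$, the density $f_{\theta,\vartheta}$ exists and satisfies (1.2).

(A2) There are $M<\infty$ and $\eta>0$ such that $P_{\theta,A}\{|w|\le M\}\ge\eta$ for every slice law with $\theta\in B$.

A union bound over an orthonormal basis of $\theta^\perp$ shows that (A1) gives
$$P_{\theta,A}\{|w|>M\}\le pc\,P(|X|>M/\sqrt p).$$
So (A1) implies (A2).

For the remark after (2.4), note that $P_\theta\{|w|>M\}\le P(|X|>M)$. This settles the total variation case. The other two follow from the standard inequalities
$$\mu(A)\log\frac1{\nu(A)}\le\mathrm{KL}(\mu\|\nu)+\log2,\qquad \mu\{|w|>2M\}\le\nu\{|w|>M\}+\frac{W_1(\mu,\nu)}M .$$

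### 6.1. Proof of the main results

We state three lemmas, deduce the results from them, and prove the lemmas in Section 6.2.

Write $\langle w\rangle=(1+|w|^2)^{1/2}$. Fix $\theta_*\in B^\circ$ and $D>0$. Under $\bar P$, with expectation $\bar E$, let $\theta$ be uniform on $B$ and independent of $X$. Put
$$U=\theta^T(X+D\theta_*),\qquad W=\Pi_\theta X,\qquad V=W+D\Pi_\theta\theta_* .$$
We take $D$ large enough that $\bar P(U>3)>0$. In the lemmas, $D$ is fixed and $n\to\infty$.

**Lemma 6.1.** *There are continuous, piecewise $C^1$ functions $k_n\ge0$, vanishing on $(-\infty,1]$, such that $\bar E\{Uk_n(U)\}=1$ and*
$$k_n'(u)=\ell_n(u)\,u\,k_n(u)+r_n(u),\qquad r_n\ge0,\quad\sup r_n\to0 .$$
*If $\lambda<\infty$, then $\sup|\ell_n-\lambda|\to0$ and $\bar Ek_n(U)\to0$. If $\lambda=\infty$, then $\ell_n\equiv n$.*

Define probability measures by $E_n(\cdot)=\bar E\{Uk_n(U)\,\cdot\,\}$. Suppose $F$ is bounded and $\int F\,dP_{\theta,A}\ge t$ for all $\theta\in O$ and all $A$. Then $E\{F(W)|\theta^TX\}\ge t$ almost surely for each fixed $\theta\in O$. The weight $Uk_n(U)$ depends only on $(\theta,\theta^TX)$, so

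$$
E_n\{\chi(\theta)F(W)\}\ge t\,E_n\chi(\theta) \tag{6.1}
$$

for every bounded $\chi\ge0$ that vanishes on $B\setminus O$.

**Lemma 6.2.** *Let $e\in\mathbb R^p$, $\chi\in C^1(S)$ and $F\in C^1(\mathbb R^p)$, with $\langle w\rangle(|F|+|\nabla F|)$ bounded. Put*

$$
\Delta_n=\begin{cases}
E_n\big[\chi(\theta)\{(e^TV)F(W)-\sigma^2(\Pi_\theta e)^T\nabla F(W)\}\big],&\lambda>0,\\[2pt]
-E_n\big[\chi(\theta)(\Pi_\theta e)^T\nabla F(W)\big],&\lambda=0.
\end{cases}
$$

*(i) If $\chi$ has compact support in $B^\circ$, then $\Delta_n\to0$.*

*(ii) If $e\in B$, $\chi\ge0$ and $F\ge0$, then $\limsup\Delta_n\le0$.*

*(iii) If $\lambda>0$ and $\chi\ge0$ has compact support in $B^\circ$, then $\limsup E_n\{\chi(\theta)\langle W\rangle\}<\infty$.*

**Lemma 6.3.** *Suppose $\lambda>0$, and let $Q$ be a subsequential weak limit of the laws of $\theta$ under $E_n$. Then*
$$\gamma_\theta^D:=N(-D\Pi_\theta\theta_*,\sigma^2\Pi_\theta)\in\mathcal C_\theta\qquad\text{for every }\theta\in B^\circ\cap\operatorname{supp}Q .$$

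**Proof of Theorem 2.** Suppose first that $\lambda=0$. Along a subsequence, the laws of $(\theta,W)$ under $E_n$ converge vaguely on $B\times\mathbb R^p$ to a finite measure $\mu$. By (A2) and (6.1), $\mu$ has mass at least $\eta$. Lemma 6.2(ii) with $\chi=1$ gives
$$\int(\Pi_\theta e)^T\nabla F(w)\,d\mu\ge0$$
for $e\in B$ and all nonnegative $F\in C_c^1$. Since $\mu$ is finite, smooth truncation extends this to $F(w)=\pi/2-\arctan(e^Tw)$. Hence
$$\int\frac{|\Pi_\theta e|^2}{1+(e^Tw)^2}\,d\mu\le0,$$
so $\theta=\pm e$ almost everywhere under $\mu$. This cannot hold for two nonparallel vectors $e\in B$. Therefore $\lambda>0$ and $\sigma<\infty$.

Next apply Lemma 6.2(ii) with $\chi=1$, $e=\theta_*$ and $F(w)=\exp(-\langle w\rangle)$. We have
$$\theta_*^TV=\theta_*^TW+D|\Pi_\theta\theta_*|^2,\qquad |w|F\le1,\qquad|\nabla F|\le1 .$$
It follows that
$$\limsup_n D\,E_n\{|\Pi_\theta\theta_*|^2F(W)\}\le1+\sigma^2 .$$
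By (A2), inequality (6.1) applies with $O=B$ and $t=\eta e^{-M-1}$. Thus, for $Q$ as in Lemma 6.3,

$$
\int|\Pi_\theta\theta_*|^2\,dQ\le\frac{(1+\sigma^2)e^{M+1}}{\eta D}. \tag{6.2}
$$

Choose $\theta_D\in\operatorname{supp}Q$ at which the integrand does not exceed this bound, and let $D\to\infty$. If $B$ is a cap, then $\theta_D\to\theta_*$. If $B=S$, the same holds after changes of sign, which affect neither $\gamma^D_{\theta_D}$ nor $\mathcal C_{\theta_D}$. By Lemma 6.3, for each neighbourhood $O$ of $\theta_*$ we have $\gamma^D_{\theta_D}\in\mathcal C(O)$ for all large $D$.

Every member of $\mathcal C(B)$ gives mass at least $\eta$ to the closed ball of radius $M$. Since $\sigma$ does not depend on $D$, the means of $\gamma^D_{\theta_D}$ are bounded. Along a subsequence they converge to some $a\perp\theta_*$, and the laws converge to $N(a,\sigma^2\Pi_{\theta_*})$. Each $\mathcal C(O)$ is closed, so this limit lies in $\mathcal C_{\theta_*}$. $\square$

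**Proof of Corollary 1.** By Theorem 2, there is a sequence of finite mixtures $\sum_iq_iP_{\theta_i,A_i}$ converging to $\gamma_\theta$, with $\max_i|\theta_i-\theta|\to0$. The corresponding mixtures $\sum_iq_iP_{\theta_i}$ converge to $P_\theta$, because $\theta\mapsto P_\theta$ is weakly continuous. Each pair of mixtures lies in $\mathcal R$, hence so does the limit. For (2.4), take $\mathcal R$ to be a sublevel set of $\mathcal D$. $\square$

**Proof of Theorem 1.** Write $\mu^\xi$ for the image of $\mu$ under $w\mapsto\xi^Tw$. The set
$$\mathcal R=\{(\mu,\nu):\mu^\xi\le c\,\nu^\xi\text{ for all }\xi\in\mathbb R^p\}$$
is convex and weakly closed. Each $\xi^T\Pi_\theta X$ is a multiple of some $\vartheta^TX$ with $\vartheta\perp\theta$, and $c\ge1$. So (A1) puts all pairs $(P_{\theta,A},P_\theta)$ with $\theta\in B$ in $\mathcal R$.

By Corollary 1, $N(\vartheta^Ta,\sigma^2)$ is at most $c$ times the law of $\vartheta^TX$. The latter has no atoms, so $\sigma>0$, and (2.2) follows.

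Let $B=S$. The lower bound in (2.3) follows from (2.2). For $0<\kappa<1$, the set $\{\theta:\theta^Tx\ge\kappa|x|\}$ has the same positive measure for all $x\ne0$. Hence (2.1) gives $E\exp(s\kappa^2|X|^2/2)<\infty$ for all $s<\lambda$. Markov's inequality yields the upper bound. $\square$

**Proof of Corollary 2.** Integration shows that (ii) implies (i). Under (i), add the constraints $\mu^\xi\ge c_1\nu^\xi$ to the set $\mathcal R$ above. For each $\vartheta\in S$ we obtain a number $a(\vartheta)$ with
$$c^{-1}\le f_\vartheta(v)/\phi_\sigma\{v-a(\vartheta)\}\le c_1^{-1}.$$
So $f_{\theta,\vartheta}$ is uniformly comparable to $\phi_\sigma\{u-a(\theta)\}\phi_\sigma\{v-a(\vartheta)\}$.

Two normal laws with equal variances are comparable only if their means agree. Projection therefore gives
$$a(\theta\cos\alpha+\vartheta\sin\alpha)=a(\theta)\cos\alpha+a(\vartheta)\sin\alpha .$$
The homogeneous extension of $a$ is linear on every plane through the origin, hence linear. Thus $a(\vartheta)=\vartheta^Tm$ for some $m$. $\square$

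**Proof of Corollary 3.** The variable $(\beta-\beta_0)^TZ$ is a function of $X$, so $\beta=\beta_0$.

Suppose $\theta\ne\pm\theta_0$, and project $X$ on the plane spanned by these two vectors. Since (1.2) is symmetric in its two directions, the planar vector satisfies (A1) on an arc around a direction perpendicular to $\theta_0$. By Theorem 1, $f_{\theta_0}>0$ almost everywhere on $\mathbb R$.

Let $\mathcal N$ be the countable set of values that $g$ takes on sets of positive Lebesgue measure. By Fubini's theorem, $\{(u,v):g(u)=h(v)\notin\mathcal N\}$ is a null set. The pair $(\theta_0^TX,\theta^TX)$ has a density, so $g(\theta_0^TX)\in\mathcal N$ almost surely. Hence $g(u)\in\mathcal N$ for almost every real $u$. Since $g'=0$ almost everywhere on each level set, $g$ is constant, a contradiction. $\square$

**Proof of Proposition 1.** For finitely supported sequences $\xi,\zeta$, put
$$\Lambda(\xi)=\log E\exp\Big(\sum_t\xi_tx_t\Big),\qquad \Psi(\xi,\zeta)=\Lambda(\xi+\zeta)-\Lambda(\xi)-\Lambda(\zeta).$$
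These are finite by Theorem 1.

Take finitely many pairs $(\xi_j,\zeta_j)$ with $\sum_j\xi_j^T\zeta_j=0$, and shift them into disjoint time blocks. The two concatenated vectors are perpendicular. The joint law of the corresponding linear forms is therefore at most $c$ times the product of its marginals.

This inequality survives weak limits, and the blocks become independent as the gaps grow. Integrating $e^{u+v}$ against the limit gives $\sum_j\Psi(\xi_j,\zeta_j)\le\log c$. Repeating the collection arbitrarily often improves the bound to 0.

Apply this to one pair $(\xi,\zeta)$ together with $n$ copies of the one-coordinate pair $(n^{-1/2},-n^{-1/2}\xi^T\zeta)$. Letting $n\to\infty$ gives $\Psi(\xi,\zeta)\le\operatorname{Var}(x_1)\,\xi^T\zeta$. Therefore
$$\omega(\xi)=\Lambda(\xi)-E(x_1)\sum_t\xi_t-\operatorname{Var}(x_1)|\xi|^2/2$$
is subadditive. It follows that $\omega(\xi)\le n\omega(\xi/n)\to0$. Also $\omega(\xi)+\omega(-\xi)\ge\omega(0)=0$. Hence $\omega\equiv0$, which is the assertion. $\square$

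### 6.2. Proofs of Lemmas 6.1–6.3

**Proof of Lemma 6.1.** Since $|U-\theta^TX|\le D$, replacing $\theta^TX$ by $U$ in (2.1) does not change $\lambda$. Let $\psi(u)=\min\{(u-1)_+,1\}$.

Suppose $\lambda<\infty$. For $n\ge2$ put
$$k_{n,T}(u)=\psi(u)\exp\{\lambda u^2/2+n^{-1}\min(u^2,2T-u^2)\}.$$
For large $u$ the coefficient of $u^2$ is $\lambda/2-1/n$, so $I_{n,T}=\bar E\{Uk_{n,T}(U)\}$ is finite. As $T\to\infty$ the exponent increases to $(\lambda/2+1/n)u^2$, so $I_{n,T}\to\infty$ by monotone convergence.

Choose $T$ with $I_{n,T}\ge n\exp\{(\lambda/2+1)n^2\}$, and set $k_n=k_{n,T}/I_{n,T}$. Differentiating the exponential gives $|\ell_n-\lambda|\le2/n$, and differentiating $\psi$ gives $0\le r_n\le1/n$. Moreover $k_n(u)\le1/n$ for $u\le n$, and $k_n(u)\le uk_n(u)/n$ for $u>n$. Hence $\bar Ek_n(U)\le2/n$.

If $\lambda=\infty$, take $k_n(u)=\psi(u)e^{nu^2/2}/I_n$. The normalizing constant $I_n$ is finite and at least $3e^{9n/2}\bar P(U>3)$. Thus $\ell_n\equiv n$ and $r_n\le e^{2n}/I_n\to0$. $\square$

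**Proof of Lemma 6.2.** Fix $X$. The tangent field $\tau=\Pi_\theta e$ on $S$ has divergence $-(p-1)\theta^Te$, and differentiation along it gives
$$\partial_\tau U=e^TV,\qquad\partial_\tau W=-(U-D\theta^T\theta_*)\tau-(e^TW)\theta .$$
If $F$ and $\langle w\rangle|\nabla F|$ are bounded, it follows that for almost all $\theta$,

$$
\operatorname{div}\{k_n(U)\chi F(W)\tau\}
=\chi\{k_n'(U)(e^TV)F(W)-Uk_n(U)\tau^T\nabla F(W)\}+O\{k_n(U)\}. \tag{6.3}
$$

The constant in the remainder does not depend on $n$, $\theta$ or $X$. The field is Lipschitz in $\theta$, so the integral of (6.3) over $B$ is its outward flux.

In case (i) the flux is zero. In case (ii) it is zero if $B=S$. If $B=\{\theta:\theta^Tz\ge\cos\delta\}$, an inward normal at a boundary point is $\Pi_\theta z$, and for $e\in B$,
$$\tau^T\Pi_\theta z=e^Tz-(\theta^Te)\cos\delta\ge0 .$$
So the flux in case (ii) is nonpositive.

Under the hypotheses of the lemma, $(e^TV)F(W)$ is bounded. Taking expectations in (6.3) shows that
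$$E_n\big[\chi\{\ell_n(U)(e^TV)F(W)-\tau^T\nabla F(W)\}\big]+O\{\sup r_n+\bar Ek_n(U)\}$$
is zero in case (i) and nonpositive in case (ii). If $\lambda<\infty$, the remainder tends to zero and $\ell_n\to\lambda$ uniformly. If $\lambda=\infty$, divide by $n$ and use $\bar Ek_n(U)\le1$. This proves (i) and (ii).

For (iii), apply (6.3) with $e$ the $j$th coordinate vector and $F(w)=w_j/\langle w\rangle$, and sum over $j$. The flux vanishes, $k_n'\ge0$ for large $n$, and
$$V^TW/\langle W\rangle\ge\langle W\rangle-1-D .$$
Hence, with $C$ independent of $n$ and $X$,
$$\int_B\chi\,k_n'(U)\langle W\rangle\,d\theta\le C\int_B\{k_n'(U)+Uk_n(U)\}\,d\theta .$$
Taking expectations gives
$$(\inf\ell_n)\,E_n\{\chi\langle W\rangle\}\le C(\sup\ell_n+\sup r_n+1),$$
and (iii) follows from Lemma 6.1. $\square$

**Proof of Lemma 6.3.** Pass to a further subsequence along which the laws of $(\theta,W)$ converge vaguely. By Lemma 6.2(iii), no mass escapes over compact subsets of $B^\circ$. Disintegration therefore gives probability laws $\mu_\theta$, carried by $\theta^\perp$, such that

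$$
E_n\{\chi(\theta)F(W)\}\to\int\chi(\theta)\Big(\int F\,d\mu_\theta\Big)dQ(\theta) \tag{6.4}
$$

for all $\chi\in C_c(B^\circ)$ and bounded continuous $F$.

Apply Lemma 6.2(i) to the coordinate vectors and to a countable dense family in $C_c^1(\mathbb R^p)$. With $a_\theta=-D\Pi_\theta\theta_*$, we find that for $Q$-almost every $\theta\in B^\circ$,
$$\int\{(w-a_\theta)F(w)-\sigma^2\Pi_\theta\nabla F(w)\}\,d\mu_\theta(w)=0\qquad\text{for all }F\in C_c^1 .$$
If $\sigma=0$, this makes $\mu_\theta$ the point mass at $a_\theta$. If $\sigma>0$, it says that $\exp\{|w-a_\theta|^2/(2\sigma^2)\}\mu_\theta(dw)$ has zero distributional gradient on $\theta^\perp$, and so is a multiple of Lebesgue measure there. In both cases $\mu_\theta=\gamma_\theta^D$.

Finally, suppose that $\theta_1\in B^\circ\cap\operatorname{supp}Q$ and $\gamma^D_{\theta_1}\notin\mathcal C(O)$ for some neighbourhood $O\subset B^\circ$ of $\theta_1$. By the Hahn–Banach theorem, there are a bounded continuous $F$ and a number $t$ such that
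$$\int F\,d\gamma^D_{\theta_1}<t\le\int F\,dP_{\theta,A}\qquad\text{for all }\theta\in O\text{ and all }A .$$
By continuity, we may shrink $O$ so that $\int F\,d\gamma_\theta^D<t$ throughout $O$. Take a continuous $\chi\ge0$ with compact support in $O$ and $\chi(\theta_1)>0$. Then $\int\chi\,dQ>0$, and (6.4) contradicts (6.1). $\square$
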